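# Safe Learning Under Irreversible Dynamics via Independent Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can ask a mentor for help can learn in an infinite environment where errors are irreversible. The known guarantee requires a perfect detector of unfamiliar states, and its rate deteriorates with the dimension of the state space. We determine what is possible with no detector and no metric. For a policy class of VC dimension $d$ and any $\sigma$-smooth environment, we give an algorithm that makes about $k$ queries and confines its mistakes to a random set containing each time step *independently* with probability $\tilde O(d/(\sigma k))$. Hence a learner can survive wherever a mentor with independent faults can. For every monotone rule specifying which patterns of mistakes are catastrophic, $\tilde\Theta(1/p^*)$ queries are necessary and sufficient, where $p^*$ is the tolerable rate of independent faults. If isolated mistakes can be repaired, regret and queries are both $\tilde O(T^{2/3})$ in any dimension. If pairs of mistakes can be repaired, both are $\tilde O(\sqrt T)$. These rates are optimal, and in MDPs they are attained by an oracle-efficient algorithm.

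## 1 Introduction

Learned policies are being put in charge of vehicles, medical devices and other systems in which some outcomes cannot be undone. Such a policy cannot be trained by trial and error on the job. Plaut, Liévano-Karim, Zhu, and Russell (2026) showed that occasional help from a mentor can take the place of trial and error: their agent matches the mentor's reward in an infinite, irreversible Markov decision process (MDP) while asking for help at a vanishing rate.

Their agent asks whenever it is far from the states it has already asked about. An assumption called *local generalization* guarantees that a mistake near those states does little harm. The authors identify three costs of this approach. The agent needs exact distances, which amounts to a perfect out-of-distribution detector. The regret and query bounds, $\tilde O(T^{(2n+1)/(2n+2)})$ in dimension $n$, are nearly linear. And the algorithm enumerates a cover of the policy class. The assumption cannot simply be deleted, because catastrophe then becomes unavoidable in the worst case (Plaut, Zhu, and Russell, 2025).

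Engineers usually obtain safety in another way. They arrange that several things must go wrong together before anything irreversible happens. This works when faults are independent, and the mistakes of a learned policy are not. A policy that enters a region it has misunderstood is wrong at one step after another. A bound on its total number of mistakes does not prevent this.

We show that asking for help can remove this correlation, without any notion of distance between states.

### 1.1 Our Model

We keep the protocol and the statistical assumptions of the smooth case of Plaut et al. (2026). The agent has one life of $T$ steps and never observes rewards. It may query the mentor before acting. The mentor's policy lies in a known class, and each state is drawn from a distribution with density at most $1/\sigma$ relative to a known baseline. We drop local generalization and the metric. We also allow history-dependent environments and randomized mentors.

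A *slip* is a step on which the agent's action differs from the mentor's. The agent is never told that it has slipped. We ask for two things:

1. The probability of catastrophe should vanish, or more generally the regret against the mentor should be $o(T)$.
2. The number of queries should be $o(T)$.

### 1.2 Our Contribution

We proceed by three reductions.

*First reduction.* We reduce learning to independent noise.

**Theorem 2 (Informal).** *With $k$ queries, an agent can ensure that in every smooth environment its slips are contained in a set that includes each step independently with probability $\tilde O(d/(\sigma k))$.*

Standard algorithms achieve an error rate of about $d/k$ on average over time. Ours controls the error at every step, conditionally on the entire past, including the first step after a distribution shift.

*Second reduction.* Suppose that certain sets of slips cause catastrophe, and let $p^*$ be the rate of independent faults at which catastrophe has probability $1/2$. For every such rule that is monotone, the worst-case number of queries needed for safety is $1/p^*$ up to a logarithmic factor (Theorem 3). So up to that factor, a safe and self-sufficient agent exists exactly when the system can survive a growing number of randomly placed faults.

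*Third reduction.* Suppose that the mentor can repair fewer than $r$ slips in a short window, while $r$ slips may be fatal. The minimax regret with $k$ queries is then
$$\tilde\Theta\big(\min\{T,\; Td/k+T^2(d/k)^r\}\big)$$
(Theorems 6 and 7). The table shows the consequences, omitting logarithms.

| Assumption | Needs distances | Bound on both regret and queries |
|---|---|---|
| Local generalization in dimension $n$ (Plaut et al., 2026) | Yes | $T^{(2n+1)/(2n+2)}$ |
| One slip per window is repairable | No | $T^{2/3}$, optimal |
| Two slips per window are repairable | No | $T^{1/2}$, optimal |

Two further results complete the picture. In MDPs, an empirical risk minimization oracle and unlabeled samples suffice for these exponents (Theorem 8). And when a single slip may be fatal, a fixed environment can defeat an agent with a small constant query rate at only boundedly many time scales (Theorem 9).

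**In short, an environment that is safe for a mentor with rare independent faults is safe for a learner that rarely asks for help.**

Tolerance of slips and local generalization are incomparable assumptions. Theorem 3 shows that some tolerance is necessary for a worst-case guarantee once local generalization is gone.

## 2 Prior Work

### 2.1 External Help

The closest work is that of Plaut et al. (2025, 2026), whose questions we take up. Kosoy (2019) and Maillard et al. (2019) obtain regret bounds in irreversible MDPs with finitely many states. Cohen, Hutter, and Nanda (2022) imitate a randomized demonstrator in arbitrary environments and keep unlikely events unlikely. Their query bound is polynomial in the inverse prior weight of the demonstrator, whereas ours is logarithmic in the number of policies.

### 2.2 Recoverable Errors

Ross, Gordon, and Bagnell (2011) bound the cost of imitation errors by assuming that the expert can recover cheaply wherever the learner goes. We require recovery only along trajectories with no cluster of slips, so traps remain possible.

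Building reliable systems from independently failing parts goes back to von Neumann (1956) and Moore and Shannon (1956). Knight and Leveson (1986) showed experimentally that independence fails for software. Theorem 2 supplies a substitute for independence when the part is a learner.

### 2.3 Knowing When to Abstain

Label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz, 2005) controls the total number of mistakes. So do mistake–abstention tradeoffs (Sayedi, Zadimoghaddam, and Blum, 2010) and prediction under adversarial injections (Goel et al., 2023; Blanchard et al., 2026; Montasser, 2026). These guarantees allow the mistakes to be consecutive. KWIK learning (Li, Littman, and Walsh, 2008) forbids mistakes altogether, but can need linearly many queries at VC dimension one.

Two batch results are closer to ours. Zhang and Chaudhuri (2014) construct abstaining predictors with small error against every surviving hypothesis, for i.i.d. data. The Rejectron algorithm of Goldwasser et al. (2020) has small error on one distribution and rarely abstains on another, from which it has labeled samples. We need such an error guarantee at all times, while queries are charged on a sequence that reacts to the learner. To our knowledge, no such guarantee was known.

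### 2.4 Other Related Work

Algorithm 1 is a form of query by committee (Seung, Opper, and Sompolinsky, 1992). Rewarding an ensemble for disagreeing on unlabeled data has been proposed by Pagliardini et al. (2023) and Lee, Yao, and Finn (2023). Our analysis borrows the Hellinger analysis of tempered posteriors (Zhang, 2006). It also borrows the use of one optimality condition to certify a bound for every policy (Agarwal et al., 2014). Algorithm 2 builds its committees as Rejectron does. Theorem 9 uses the shattering probabilities of Hanneke (2012) and Goel et al. (2023).

## 3 Preliminaries

### 3.1 Environments, Mentors, and Queries

Let $\mathcal S$ be a countable state space, $\mathcal A$ a finite action space, and $T\ge3$ the horizon. An *environment* specifies the law of $s_t$ given $(s_i,a_i)_{i<t}$, and a reward in $[0,1]$ given $(s_i,a_i)_{i\le t}$. This includes MDPs. It also includes partially observed MDPs, with observations playing the role of states.

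The environment is *$\sigma$-smooth* if each of these laws gives every set $X$ probability at most $\beta(X)/\sigma$. The baseline distribution $\beta$ and the number $\sigma\in(0,1]$ are known.

A policy maps states to distributions over actions. The mentor's policy $\pi^m$ belongs to a known class $\Pi$. Step $t$ proceeds as follows:

1. The environment draws $s_t$, and the agent observes it.
2. The agent chooses $q_t\in\{0,1\}$, and the mentor draws $a_t^m\sim\pi^m(s_t)$.
3. If $q_t=1$, the agent observes $a^m_t$. It then plays $a_t$.

Our algorithms always play $a_t^m$ after a query.

### 3.2 Slips

The set of slips is $M=\{t:a_t\ne a_t^m\}$. On a step with no query, $a_t^m$ affects nothing, so we may choose its joint law with $a_t$. We use a maximal coupling. The probability of a slip is then the total variation distance between the two action distributions. For deterministic mentors this convention is vacuous.

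Let $\mathcal F_t$ contain everything up to the end of step $t$, and put
$$\eta_t=\Pr[t\in M\mid\mathcal F_{t-1}].$$
An algorithm is *$\eta$-steady* in an environment if $\Pr[\max_t\eta_t>\eta]\le2/T$.

### 3.3 Objectives

The expected number of queries is $Q=\mathbb E\sum_tq_t$. The regret $\mathrm{Reg}$ is the expected total reward of the mentor acting alone, minus that of the agent. Each is evaluated on its own trajectory.

### 3.4 Further Technical Definitions

A *$\zeta$-cover* of $\Pi$ is a subset containing, for each $\pi\in\Pi$, some $\tilde\pi$ with $\mathbb E_{s\sim\beta}\|\pi(s)-\tilde\pi(s)\|_{TV}\le\zeta$. We fix a finite $(\sigma/T^2)$-cover $\tilde\Pi$ and measure the complexity of $\Pi$ by
$$\Lambda=\ln(T|\tilde\Pi|).$$
Whenever we mention VC dimension, policies are deterministic and $\mathcal A=\{0,1\}$. A class of VC dimension $d\ge1$ has $\zeta$-covers of size at most $(41/\zeta)^d$ (Haussler, 1995), so $\Lambda=O(d\ln(T/\sigma))$.

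Let $S_p$ be a random subset of $[T]$ containing each element independently with probability $\min(p,1)$. The notation $\tilde O$ hides powers of $\ln(T/\sigma)$.

## 4 First Reduction: Learning → Independent Noise

Steadiness gives the independence we want, by a standard coupling.

**Lemma 1.** *If an algorithm is $\eta$-steady, its run can be coupled with $S_\eta$ so that $M\subseteq S_\eta$ with probability at least $1-2/T$. Moreover, $S_\eta\cap(t,T]$ is independent of $\mathcal F_t$ for every $t$.*

### 4.1 The Reduction

The obvious algorithms are either unsteady or expensive. Random queries detect a distribution shift only after about $T/k$ steps. Querying whenever two surviving policies disagree can take $\Omega(T)$ queries. Querying when a vote is close fails when the mentor's policy is outvoted on a large region.

We use a vote whose weights are chosen to expose disagreement. For a distribution $p$ on $\tilde\Pi$, define
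$$v_p(s)=1-\sum_{a\in\mathcal A}\Big(\mathbb E_{\pi\sim p}\sqrt{\pi(a\mid s)}\Big)^2 .$$
For deterministic policies, this is the probability that two independent draws from $p$ disagree at $s$. Let $\mathrm{Ent}$ denote Shannon entropy.

**Algorithm 1.** Given a budget $k\in[1,T]$, set $\theta=8\Lambda/k$. On step $t$:

1. Let $p_t$ maximize
$$\mathrm{Ent}(p)+\frac12\sum_{i<t:\,q_i=1}\mathbb E_{\pi\sim p}\ln\pi(a_i^m\mid s_i)+\Lambda\,\mathbb E_{s\sim\beta}\frac{v_p(s)}{v_p(s)+\theta}.$$
2. If $v_{p_t}(s_t)>\theta$, query. Otherwise, query with probability $k/(2T)$.
3. If there was no query, draw $\pi\sim p_t$ and play $a_t\sim\pi(s_t)$.

If every policy in $\tilde\Pi$ has likelihood zero, the algorithm queries.

**Theorem 2 (First reduction).** *In every $\sigma$-smooth environment and for every $\pi^m\in\Pi$, Algorithm 1 has $Q\le k+1$ and is $\eta$-steady, where:*

*(a) if $\Pi$ consists of deterministic policies, then $\eta=\dfrac{41\Lambda}{\sigma k}$, and $\mathbb E|M|\le\dfrac{6\Lambda T}{k}$;*

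*(b) in general, $\eta=10\sqrt{\dfrac{\Lambda}{\sigma k}}$, and $\mathbb E|M|\le5T\sqrt{\dfrac\Lambda k}$.*

The proof is in Appendix A.

### 4.2 Key Proof Idea

Call the set of states where the agent is confident and wrong its *blind spot*. The objective in Algorithm 1 does two jobs.

Its *maximum value* bounds the queries. The objective is entropy plus a concave function, so a query at a disputed state lowers the maximum by about $\theta$ in expectation. The maximum starts below $2\Lambda$ and, suitably normalized, never becomes negative.

Its *optimality condition* bounds the blind spot. The last term has slope about $1/\theta$ wherever the vote is confident. If the blind spot had baseline mass much larger than $\theta$, shifting weight toward the mentor's policy would increase the objective.

Thus the blind spot is small at all times, including in regions that the agent has never visited. A smooth environment cannot aim at a small set, whatever happened before.

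## 5 Second Reduction: Avoiding Catastrophe → Tolerating Independent Noise

### 5.1 Failure Families

A *failure family* is a nonempty collection $\mathcal C$ of nonempty subsets of $[T]$ that is closed under taking supersets. Catastrophe is the event $M\in\mathcal C$. The *threshold* of $\mathcal C$ is the number $p^*$ with $\Pr[S_{p^*}\in\mathcal C]=1/2$.

If any slip is fatal, then $p^*=\Theta(1/T)$. If $r$ slips within $w$ steps are fatal, for constants $r\le w$, then $p^*=\Theta(T^{-1/r})$. If the agent must slip on half of some window of length $\lceil2\log_2T\rceil$, a union bound gives $p^*\ge1/16$.

### 5.2 The Reduction

**Theorem 3 (Second reduction).** *Let $\mathcal C$ be any failure family, with threshold $p^*$.*

*(a) For every class of deterministic policies, every mentor in it and every $\sigma$-smooth environment, Algorithm 1 satisfies*
$$\Pr[M\in\mathcal C]\le\Pr\big[S_{41\Lambda/(\sigma k)}\in\mathcal C\big]+\frac2T\le\frac{82\Lambda}{\sigma kp^*}+\frac2T .$$

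*(b) There are a $1$-smooth environment and a class of at most $16T^2+1$ deterministic policies with the following property. Every algorithm that has $Q\le k$ for all mentors in the class has $\Pr[M\in\mathcal C]\ge\frac38-2kp^*$ for one of them.*

The proof is in Appendix B. Algorithm 1 does not need to know $\mathcal C$, while the lower bound applies to algorithms that do.

Take $\sigma$ constant and $\Lambda=O(\ln T)$, as in part (b). If $Tp^*/\ln T\to\infty$, then $o(T)$ queries make the probability of catastrophe vanish. If $Tp^*$ is bounded, no algorithm achieves this in the worst case.

## 6 Third Reduction: Sublinear Regret → Steadiness

### 6.1 Tolerant Environments

A *controller* is any randomized rule that chooses $a_t$ after seeing the past, $s_t$ and $a_t^m$. Every algorithm is a controller. Fix integers $1\le r\le w$. A *burst* is a set of $r$ slips within $w$ consecutive steps.

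**Definition 4.** An environment with a mentor is *$(r,w,H)$-tolerant* if every controller that almost surely has no burst satisfies $\mathrm{Reg}\le H\,\mathbb E|M|$.

Nothing is assumed about what follows a burst, and the mentor need not be optimal. Every environment is tolerant with $r=1$. Here are two sources of larger $r$.

*A safety margin.* Suppose each state has an unknown integer height, initially $0$. At heights up to $c(r-1)$, the reward is $1$, a slip raises the height by at most $c$, and the mentor's action lowers it by one, stopping at $0$. Above that height anything may happen. Without a burst, each excursion from $0$ stays at height at most $c(r-1)$ and ends within $(c+1)r$ steps. So the environment is $(r,(c+1)r,0)$-tolerant.

*Repeated observation.* Take any MDP with $S$ hidden states, even one in which every wrong action is fatal. Each hidden state emits observations in an arbitrary space, and the mentor takes the same action on all of them. Give the agent $2r-1$ independent observations per decision, one per step, and execute its most frequent action. This environment is $(r,2r-1,0)$-tolerant. It is $(1/S)$-smooth relative to the average of the emission distributions.

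### 6.2 The Reduction

**Lemma 5 (Third reduction).** *In an $(r,w,H)$-tolerant environment, every $\eta$-steady algorithm satisfies*
$$\mathrm{Reg}\le\mathbb E|M|\left(H+T\binom{w-1}{r-1}\eta^{r-1}\right)+2 .$$

Substituting Theorem 2 gives our regret bound.

**Theorem 6 (No-regret guarantee).** *In every $\sigma$-smooth, $(r,w,H)$-tolerant environment, Algorithm 1 has $Q\le k+1$. If $\Pi$ consists of deterministic policies, then*
$$\mathrm{Reg}\le\frac{6\Lambda T}{k}\left(H+T\binom{w-1}{r-1}\Big(\frac{41\Lambda}{\sigma k}\Big)^{r-1}\right)+2 .$$
*For general $\Pi$,*
$$\mathrm{Reg}\le5T\sqrt{\frac\Lambda k}\left(H+T\binom{w-1}{r-1}\Big(\frac{100\Lambda}{\sigma k}\Big)^{(r-1)/2}\right)+2 .$$

Fix $r,w,H,\sigma$ and suppose $\Lambda=O(\ln T)$. For deterministic policies and $r\ge2$, taking $k=T^x$ with
$$x=\max\Big\{\frac12,\frac2{r+1}\Big\}$$
makes regret and queries both $\tilde O(T^x)$. For randomized mentors and $r\ge3$, the same holds with exponent $\max\{2/3,4/(r+2)\}$.

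### 6.3 Optimality

**Theorem 7.** *For each $r\ge1$ there is $c_r>0$ such that the following holds. Let $d,k$ be integers with $2r\le d\le k\le T/(32r)$, and let $0\le H\le T$, $w\ge r$ and $\sigma\le1/(r+1)$. There are a class of VC dimension $d$ and a family of $\sigma$-smooth, $(r,w,H)$-tolerant MDPs with mentors in that class, such that any algorithm with $Q\le k$ throughout the family has, on some member,*
$$\mathrm{Reg}\ge c_r\min\left\{T,\ \frac{HTd}{k}+T^2\Big(\frac dk\Big)^r\right\}.$$

For fixed $r$, $w$ and $\sigma\le1/(r+1)$, the first bound of Theorem 6 is therefore optimal in $T,k,d,H$ up to logarithms. In particular, the query budget at which sublinear regret becomes possible is $\tilde\Theta(dT^{1/r})$. When $H\ge1$, the exponent $x$ cannot be improved. Appendix C proves Lemma 5 and Theorem 7.

## 7 Avoiding the Cover

Algorithm 1 optimizes over a large cover. In an MDP, we can use samples from $\beta$ and an *ERM oracle* instead. Given finitely many weighted, labeled states, the oracle returns a policy in $\Pi$ with the least weighted error.

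Let $\Pi$ have VC dimension $d\le T$, and let $\eta\in[1/T,1]$. For a sufficiently large absolute constant $C$, set
$$\ell=\ln\frac T\sigma,\qquad B=\Big\lfloor\frac{32\ell}\sigma\Big\rfloor+1,\qquad\varepsilon=\frac{\sigma\eta}{3B},$$
$$m=\Big\lceil C\ell^2\Big(\frac d\varepsilon+\eta T\Big)\Big\rceil,\qquad n_0=\Big\lceil\frac{Cd\ell}{\varepsilon^2}\Big\rceil .$$
A policy is *consistent* if it agrees with all answers received so far.

**Algorithm 2.** Start with $D=\mathcal S$. Query when $s_t\in D$, and otherwise play the action assigned to $s_t$. After every $m$-th query, at most $B$ times in all, rebuild $D$:

1. Draw $n_0$ fresh samples from $\beta$. Choose a consistent $\pi_0$ and set $D'=\emptyset$.
2. While some consistent $\pi$ differs from $\pi_0$ on at least $\varepsilon n_0$ samples in $D\setminus D'$, add $\{s\in D:\pi(s)\ne\pi_0(s)\}$ to $D'$.
3. Permanently assign the action $\pi_0(s)$ to each $s\in D\setminus D'$. Set $D=D'$.

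Each test in step 2 is one oracle call. Give the mentor's answers weight $n_0+1$, and give the samples in $D\setminus D'$ weight $1$ and the label opposite to $\pi_0$. At most $1/\varepsilon$ policies are added per rebuild. Sets are stored as lists of policies, so the algorithm takes time polynomial in $T$ and $1/\sigma$, counting oracle calls and policy evaluations as single steps.

**Theorem 8.** *In every $\sigma$-smooth MDP, Algorithm 2 is $\eta$-steady and*
$$Q=\tilde O\Big(\frac d{\sigma^3\eta}+\frac{\eta T}\sigma\Big).$$
*If the MDP is $(r,w,H)$-tolerant with $r\ge2$, then $\eta=T^{-x}$ gives regret and queries $\tilde O(T^x)$ for fixed $r,w,H,\sigma,d$.*

No mixing assumption is needed. The proof, in Appendix D, shows that every rebuild raises the expected logarithm of the mentor's hitting time of $D$ by $\Omega(\sigma)$.

## 8 When One Slip May Be Fatal

Without tolerance, Theorem 3 rules out a worst-case guarantee at any given horizon. Its hard instance, however, depends on the horizon. One fixed environment cannot be hard at many different time scales.

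**Theorem 9.** *Let $\Pi$ have VC dimension $d$ and let $\alpha\in(0,1]$. There is an algorithm with the following property. Fix any $\sigma$-smooth environment defined for all $t\ge1$ and any mentor in $\Pi$. With horizon $T$, the algorithm has*
$$Q\le2\alpha T+4\big(2/(\alpha\sigma)\big)^d .$$
*Its probability $\delta_T$ of making any slip satisfies*
$$\lim_{T\to\infty}\delta_T=0\qquad\text{and}\qquad\sum_{T}\frac{\delta_T}T\le d\Big(1+\ln\frac1\alpha\Big).$$
*In particular, its regret is at most $\delta_TT=o(T)$.*

Give horizon $T$ the weight $1/T$. Then only $O(d\ln(e/\alpha)/\delta)$ of the ranges $[2^j,2^{j+1})$ can have average failure probability above $\delta$. Which ranges these are depends on the environment, so the theorem does not certify a particular horizon. The proof is in Appendix E.

## 9 Conclusion

A small number of well-placed queries makes a learner's mistakes no worse than independent noise. This determines, up to a logarithmic factor, how much help is needed to avoid any monotone pattern of failure without a metric. It also gives optimal regret bounds in irreversible environments that forgive isolated slips.

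The results have limits. We need access to the baseline distribution. Although the exponents do not depend on dimension, $1/\sigma$ can be large, and our lower bounds do not settle the dependence on $\sigma$ or $w$. We have not shown that the rates for randomized mentors are optimal, and we assume that the mentor's policy lies in the class.

Smoothness cannot be replaced by finite Littlestone dimension. Suppose $T$ distinct states arrive in a fixed order, and the mentor plays $0$ except for random bits on one unknown block of $r$ steps. An agent with $o(T)$ queries then has a burst with probability at least $2^{-r}-o(1)$. Finding the weakest form of unpredictability that permits steady learning is a natural next question.

## Appendix A. First Reduction Proofs

### A.1 Proof Notation

Until the last step of the proof of Theorem 2, assume $\pi^m\in\tilde\Pi$.

1. Let $\phi_\pi(s)$ be the unit vector $(\sqrt{\pi(a\mid s)})_{a\in\mathcal A}$, and let $\phi_p=\mathbb E_{\pi\sim p}\phi_\pi$. Then $v_p(s)=1-\|\phi_p(s)\|^2$, which is concave in $p$.
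2. Let $v_t=v_{p_t}$ and $e_t(s)=1-\langle\phi_{p_t}(s),\phi_{\pi^m}(s)\rangle$. Since $2e_t-v_t=\|\phi_{p_t}-\phi_{\pi^m}\|^2$, we have $e_t\ge v_t/2$.
3. Let $\psi(v)=v/(v+\theta)$ and $G(p)=\mathbb E_{s\sim\beta}\psi(v_p(s))$. As $\psi$ is increasing and concave, $G$ is concave. It takes values in $[0,1]$ and has bounded derivatives.
4. For a queried step $i$, let $L_i(\pi)=\sqrt{\pi(a_i^m\mid s_i)/\pi^m(a_i^m\mid s_i)}$. Let $\Pi_t\subseteq\tilde\Pi$ consist of the policies with $L_i(\pi)>0$ for all queried $i<t$.
5. For distributions $p$ on $\Pi_t$, let
$$U_t(p)=\mathrm{Ent}(p)+\sum_{i<t:\,q_i=1}\mathbb E_{\pi\sim p}\ln L_i(\pi),\qquad F_t=U_t+\Lambda G,\qquad\Phi_t=\max_pF_t(p).$$

The function $F_t$ differs from the algorithm's objective by a constant, so $p_t$ maximizes it. Both $U_t$ and $G$ vanish at the point mass on $\pi^m$. Hence $\Phi_t\ge0$. Also
$$\Phi_1\le\ln|\tilde\Pi|+\Lambda=2\Lambda-\ln T .$$

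### A.2 Proof

**Proof of Lemma 1.** We may assume $\eta<1$. Build $S_\eta$ one step at a time, using fresh coins. If $\eta_t\le\eta$, include $t$ whenever it is a slip, and otherwise include it with probability $(\eta-\eta_t)/(1-\eta_t)$. If $\eta_t>\eta$, include $t$ with probability $\eta$.

Given $\mathcal F_{t-1}$ and the earlier coins, $t$ is included with probability exactly $\eta$. This gives both independence claims. Finally, $M\subseteq S_\eta$ whenever $\max_t\eta_t\le\eta$. ∎

**Lemma 10.** *We have $\mathbb E\sum_tq_te_t(s_t)\le2\Lambda$ and $\Pr[\max_t\Phi_t>2\Lambda]\le1/T$.*

**Proof.** The function $F_t$ is entropy plus a concave function with bounded derivatives. Entropy has infinite inward slope at the boundary of the simplex, so $p_t$ has full support on $\Pi_t$. The derivative of $F_t$ at $p_t$ therefore vanishes along the simplex. The Bregman divergence of negative entropy is the KL divergence, so for every $p$ on $\Pi_t$,
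$$F_t(p)\le\Phi_t-\mathrm{KL}(p\,\|\,p_t).$$
If $q_t=0$, then $\Phi_{t+1}=\Phi_t$. If $q_t=1$, the Gibbs variational formula gives
$$\Phi_{t+1}\le\Phi_t+\max_p\big\{\mathbb E_{\pi\sim p}\ln L_t(\pi)-\mathrm{KL}(p\,\|\,p_t)\big\}=\Phi_t+\ln\mathbb E_{\pi\sim p_t}L_t(\pi).$$
The mean of $L_t(\pi)$ over $a_t^m\sim\pi^m(s_t)$ is $\langle\phi_\pi(s_t),\phi_{\pi^m}(s_t)\rangle$. Therefore
$$\mathbb E\big[\exp(\Phi_{t+1}-\Phi_t)\mid\mathcal F_{t-1},s_t,q_t\big]\le1-q_te_t(s_t).\tag{1}$$
By Jensen's inequality, $\mathbb E[\Phi_{t+1}-\Phi_t]\le-\mathbb E[q_te_t(s_t)]$. Summing and using $\Phi_{T+1}\ge0$ proves the first claim.

By (1), $\exp(\Phi_t)$ is a nonnegative supermartingale starting at no more than $\exp(2\Lambda)/T$. Ville's maximal inequality proves the second claim. ∎

**Lemma 11.** *If $\Phi_t\le2\Lambda$, then $\mathbb E_{s\sim\beta}\big[e_t(s)\mathbf 1(v_t(s)\le\theta)\big]\le5\theta$.*

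**Proof.** For $u\in(0,1)$, let $p^u$ be the mixture of $p_t$, with weight $1-u$, and the point mass on $\pi^m$. Concavity gives $U_t(p^u)\ge(1-u)U_t(p_t)$. Since $p_t$ maximizes $F_t$ and $G\ge0$,
$$\Lambda\big(G(p^u)-G(p_t)\big)\le U_t(p_t)-U_t(p^u)\le uU_t(p_t)\le u\Phi_t\le2u\Lambda .$$
The derivative of $v_{p^u}$ at $u=0$ is
$$-2\langle\phi_{p_t},\phi_{\pi^m}-\phi_{p_t}\rangle=2(e_t-v_t).$$
Dividing the first display by $2u\Lambda$ and letting $u\to0$ yields $\mathbb E_\beta[\psi'(v_t)(e_t-v_t)]\le1$.

Now $\psi'(v)=\theta/(v+\theta)^2$, so $v\psi'(v)\le1/4$. Hence $\mathbb E_\beta[\psi'(v_t)e_t]\le5/4$. The claim follows because $\psi'(v)\ge1/(4\theta)$ for $v\le\theta$. ∎

**Proof of Theorem 2.** *Queries.* A step with $v_t(s_t)>\theta$ has $q_te_t(s_t)>\theta/2$. By Lemma 10, the expected number of such steps is at most $4\Lambda/\theta=k/2$. Random queries add at most $k/2$, so $Q\le k$.

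Given the past and $s_t$, each step is queried with probability at least $k/(2T)$. So Lemma 10 also gives
$$\mathbb E\sum_te_t(s_t)\le4\Lambda T/k.\tag{2}$$

*Slips.* By Lemmas 10 and 11 and smoothness, with probability at least $1-1/T$ we have, for all $t$,
$$\mathbb E\big[(1-q_t)e_t(s_t)\mid\mathcal F_{t-1}\big]\le\frac{5\theta}\sigma=\frac{40\Lambda}{\sigma k}.\tag{3}$$
Let $\bar\pi_t=\mathbb E_{\pi\sim p_t}\pi$. For deterministic policies, $\|\bar\pi_t(s)-\pi^m(s)\|_{TV}=e_t(s)$. So (2) bounds $\mathbb E|M|$ and (3) bounds $\eta_t$.

In general, $\|\pi(s)-\pi^m(s)\|_{TV}\le\|\phi_\pi(s)-\phi_{\pi^m}(s)\|$ by Cauchy–Schwarz. Convexity then gives $\|\bar\pi_t(s)-\pi^m(s)\|_{TV}\le\sqrt{2e_t(s)}$. By Jensen's inequality, (2) and (3) become $\mathbb E|M|\le T\sqrt{8\Lambda/k}$ and $\eta_t\le\sqrt{80\Lambda/(\sigma k)}$.

*Mentors outside the cover.* Let $\pi^m\in\Pi$ be arbitrary, and let $\tilde\pi$ be its representative in $\tilde\Pi$. Couple the runs with mentors $\pi^m$ and $\tilde\pi$ until the two mentors first answer differently. By smoothness, this happens on a given step with probability at most $T^{-2}$. So the laws of the observed histories differ by at most $1/T$ in total variation.

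For a policy $\pi$, put
$$\eta_t(\pi)=\mathbb E\big[(1-q_t)\|\bar\pi_t(s_t)-\pi(s_t)\|_{TV}\mid\mathcal F_{t-1}\big].$$
This is the same function of the observed history in both runs, and $\eta_t(\pi^m)\le\eta_t(\tilde\pi)+T^{-2}$. Passing from $\tilde\pi$ to $\pi^m$ thus adds at most $1$ to $Q$ and at most $2$ to $\mathbb E|M|$. It adds $T^{-2}$ to the bound on $\eta_t$, and $1/T$ to the probability that this bound fails. Since $\Lambda\ge1$ and $k\le T$, the stated constants absorb these terms. ∎

## Appendix B. Second Reduction Proofs

**Proof of Theorem 3(a).** Let $\eta=41\Lambda/(\sigma k)$. The first inequality follows from Theorem 2, Lemma 1 and closure under supersets.

For the second we use the argument of Bollobás and Thomason (1987). We may assume $\eta\le p^*$. Let $K=\lfloor p^*/\eta\rfloor\ge p^*/(2\eta)$. The union of $K$ independent copies of $S_\eta$ is distributed as $S_p$ for some $p\le p^*$. If this union is outside $\mathcal C$, so is each copy. Hence $(1-\Pr[S_\eta\in\mathcal C])^K\ge1/2$, and
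$$\Pr[S_\eta\in\mathcal C]\le\frac{\ln2}K\le\frac{2\eta}{p^*}.\qquad∎$$

**Proof of Theorem 3(b).** Let $N=\lfloor1/p^*\rfloor\ge1/(2p^*)$. Since $\emptyset\notin\mathcal C$, we have $Tp^*\ge1/2$, so $N\le2T$.

States are i.i.d. uniform on $[N]$, and $\mathcal A=\{0,1,\dots,8T\}$. The class contains the policy that always plays $0$. For each $(j,b)\in[N]\times[8T]$, it also contains the policy that plays $b$ at $j$ and $0$ elsewhere.

Choose $(j,b)$ uniformly. Run the algorithm with this mentor and with the zero mentor, using the same states and coins. The run with the zero mentor is independent of $(j,b)$. So it queries state $j$ with probability at most $k/N$, and ever plays $b$ with probability at most $1/8$.

If neither happens, the two runs coincide, and every visit to $j$ is a slip for mentor $(j,b)$. The set of these visits is distributed as $S_{1/N}$, and $1/N\ge p^*$. Averaged over $(j,b)$,
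$$\Pr[M\in\mathcal C]\ge\frac12-\frac18-\frac kN\ge\frac38-2kp^* .\qquad∎$$

## Appendix C. Third Reduction Proofs

**Proof of Lemma 5.** Consider the controller that follows the algorithm until it is about to complete a burst, and copies the mentor from that step on. It has no burst and makes at most $|M|$ slips. Its run equals the algorithm's run unless the latter has a burst. Therefore
$$\mathrm{Reg}\le H\,\mathbb E|M|+T\Pr[\text{burst}].$$
Use the coupling of Lemma 1. If there is a burst and $M\subseteq S_\eta$, then some $t\in M$ is followed by $r-1$ elements of $S_\eta$ within $w-1$ steps. The part of $S_\eta$ after $t$ is independent of whether $t\in M$. A union bound gives
$$\Pr[\text{burst}]\le\frac2T+\mathbb E|M|\binom{w-1}{r-1}\eta^{r-1}.\qquad∎$$

**Proof of Theorem 7.** *The MDPs.* Let $N=64rk$, and let $Z$ be a large multiple of $r+1$. States are pairs $(u,z)\in[N]\times[Z]$, and $\beta$ is uniform. Call $u$ the *cell*. The class consists of the policies $\mathbf 1(u\in I)$ with $|I|\le d$, and has VC dimension $d$.

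An instance is given by the mentor's set $I$ and a map $g:[Z]\to\{0,\dots,r\}$ whose fibers have equal size. The *level* of $(u,z)$ is $g(z)$, and the initial level is $0$. Level $r$ is absorbing and has reward $0$. All other levels have reward $1$.

On every step a hidden coin lands heads with probability $H/T$. From a level $c<r$, the mentor's action leads to level $0$. A slip leads to level $r$ if the coin is heads, and to level $c+1$ otherwise. Each state is drawn uniformly from its level.

This MDP is $1/(r+1)$-smooth, and the mentor earns $T$. A controller without bursts reaches level $r$ only through the coin, which has probability at most $(H/T)\mathbb E|M|$. So the MDP is $(r,w,H)$-tolerant.

*The prior.* Choose $g$ uniformly. Choose a uniform set of $d$ *marked* cells, and put each marked cell in $I$ independently with probability $1/2$.

Average over $g$, and condition on the past and on the level at time $t$. Then $z_t$ repeats an earlier value with probability at most $T(r+1)/Z$. Otherwise it is uniform on the unused values, by symmetry. So the run is within total variation $T^2(r+1)/Z$ of an idealized run in which the $z_t$ are i.i.d. uniform and the levels evolve unobserved.

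We bound the regret in the idealized run by a positive quantity that depends on neither $Z$ nor the algorithm. For large $Z$, half of that bound holds in the real run. Also, for large $Z$, the idealized run has at most $2k$ expected queries.

*Blocks.* Let $(l,\kappa)$ be either $(r,1)$ or, if $H>0$, $(1,H/T)$. Divide the start of the run into $W=\lfloor T/(2l)\rfloor$ blocks of length $l$, and note that $W\ge T/(4r)\ge8k$.

Call a block *armed* if all its cells are marked and, in the second case, its coin is heads. Call it *fatal* if it is armed and all its steps are slips. A fatal block costs at least $T/2$ in reward. Let $X$ and $\bar X$ count fatal and armed blocks. Then $X\le\bar X$, and $\bar X$ is binomial with mean $\nu=W\kappa(d/N)^l$.

Call a block *open* if:

1. it contains no query;
2. its cells are distinct and have not been queried before;
3. at most $d/2$ marked cells were queried before it.

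In expectation, at most $2k\le W/4$ blocks violate condition 1. A block violates condition 2 with probability at most $(r^2+2rk)/N\le1/16$.

For condition 3, there are more than $N/2$ queries with probability at most $4k/N$. Each of the first $N/2$ queries finds a new marked cell with conditional probability at most $2d/N$. So they find more than $d/2$ with probability at most $8k/N$. Condition 3 therefore fails with probability at most $12k/N\le3/16$. The expected number of open blocks is at least $W/2$.

*Second moment.* Condition on the agent's observations and actions through the end of an open block, and on the marks of all queried cells. The remaining $d'\ge d/2\ge l$ marks form a uniform subset of the unqueried cells, and their labels are fair bits. So the block is fatal with probability at least
$$\kappa\,2^{-l}\,\frac{l!\binom{d'}l}{N^l}\ge\kappa\Big(\frac d{4eN}\Big)^l .$$
Hence $\mathbb EX\ge\frac12(4e)^{-r}\nu$. Since $\mathbb EX^2\le\mathbb E\bar X^2\le\nu+\nu^2$,
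$$\Pr[X>0]\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge\frac{\min\{1,\nu\}}{8(4e)^{2r}} .$$
Up to factors depending only on $r$, the two choices of $(l,\kappa)$ give $\nu=T(d/k)^r$ and $\nu=Hd/k$. Taking the larger proves the bound on average over the prior, and hence for some instance. ∎

## Appendix D. Oracle-Efficient Algorithm Proofs

### D.1 Proof Notation

We use two published facts.

**Lemma 12** (Relative deviations; Boucheron, Bousquet, and Lugosi, 2005, Theorem 5.1). *Suppose a family of sets has at most $J$ traces on any $2n$ points. Let $\hat\beta$ be the empirical measure of $n$ i.i.d. draws from $\beta$, and let $y=4\ln(8J/\delta)/n$. With probability at least $1-\delta$, every set $X$ in the family satisfies $\beta(X)\le2\hat\beta(X)+y$ and $\hat\beta(X)\le2\beta(X)+y$.*

**Lemma 13** (Coupling; Haghtalab, Roughgarden, and Shetty, 2024; Block et al., 2022). *A $\sigma$-smooth sequence $s_1,\dots,s_T$ can be coupled with i.i.d. draws $(z_{t,i})_{t\le T,\,i\le j}$ from $\beta$ so that, with probability at least $1-Te^{-\sigma j}$, we have $s_t\in\{z_{t,1},\dots,z_{t,j}\}$ for every $t$.*

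Let $K=\lfloor1/\varepsilon\rfloor$. Pad the list of policies from each rebuild to $\pi_0,\dots,\pi_K$ by repeating $\pi_0$. Then $D'$ is the part of $D$ on which these policies are not unanimous. An *epoch* is the period between consecutive rebuilds, the first starting at time $1$. The logarithms of $d$, $B$ and $1/\varepsilon$ are all $O(\ell)$.

Let $x_1,x_2,\dots$ be the Markov chain of states under the mentor's policy. For $X\subseteq\mathcal S$, let $\tau_X$ be the first index with $x_i\in X$, capped at $T$. Define
$$\Psi(X)=\mathbb E_{x_1\sim\beta}\ln\tau_X\in[0,\ell].$$
Every $x_i$ has a $\sigma$-smooth law, so
$$|\Psi(X)-\Psi(X')|\le\ell\,T\,\beta(X\triangle X')/\sigma.\tag{4}$$

### D.2 Proof

Consider an epoch that starts after time $t_0$ with query set $D$. Let $t_1<\dots<t_m$ be its visits to $D$, where $t_i=\infty$ if that visit does not occur by time $T$. Put $g_i=t_i-t_{i-1}$. For $X\subseteq D$ and $1\le i<m$, let
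$$Y_i(X)=\ln(1+g_{i+1}/g_i)$$
if $t_{i+1}\le T$, $s_{t_i}\notin X$, and no slip occurs strictly between $t_{i-1}$ and $t_{i+1}$. Otherwise let $Y_i(X)=0$.

**Lemma 14.** *Condition on the start of the epoch, and fix $X\subseteq D$ with $\Psi(X)\le\Psi(D)+\sigma/16$. Then $\Pr[\sum_iY_i(X)\ge m/4]\le2e^{-m/(16\ell)}$.*

**Proof.** If $t_{i-1}\ge T$, then $Y_i(X)=0$. Otherwise condition on the run through $t_{i-1}$, and let $\mu$ be the law of the next state. The probability that the agent follows a given path without slipping is at most the probability of that path under the mentor's chain started from $\mu$.

Take a path whose first two visits to $D$ are at indices $g$ and $g+g'\le T$, with the first visit outside $X$. On this path $\tau_D=g$ and $\tau_X\ge g+g'$. On every path, $\tau_X\ge\tau_D$. So the conditional mean of $Y_i(X)$ is at most
$$\mathbb E_{x_1\sim\mu}\ln\frac{\tau_X}{\tau_D}\le\frac{\Psi(X)-\Psi(D)}\sigma\le\frac1{16}.$$
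The first inequality here uses smoothness and the nonnegativity of the integrand.

Since $0\le Y_i\le\ell$, the conditional mean of $\exp(Y_i/\ell)$ is at most $\exp(1/(8\ell))$. Also, $Y_i$ is determined by the run through $\min(t_{i+1},T)$. We may therefore multiply these bounds over the at most $m/2$ indices of one parity. By Markov's inequality, their sum reaches $m/8$ with probability at most $e^{-m/(16\ell)}$. A union bound over the two parities finishes the proof. ∎

**Proof of Theorem 8.** *Steadiness.* The states assigned a wrong action in one rebuild form the set
$$\{s\in D:\pi_0(s)=\dots=\pi_K(s)\ne\pi^m(s)\}.$$
Its empirical mass is below $\varepsilon$, because $\pi^m$ is consistent and the loop stopped. With $D$ and $\pi^m$ fixed, Sauer's lemma shows that sets of this form have at most $(2n_0+1)^{d(K+1)}$ traces on $2n_0$ points. For large $C$, Lemma 12 with $\delta=1/(BT)$ bounds the baseline mass by $3\varepsilon$.

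With probability at least $1-1/T$, the wrongly assigned states from all rebuilds thus have mass at most $3B\varepsilon=\sigma\eta$. By smoothness, the algorithm is $\eta$-steady.

*Three likely events.* Let $\zeta=\varepsilon\sigma^2/(64\ell T)$. For the analysis only, fix a $\zeta$-cover of size $\exp(O(d\ell))$, and write $\tilde\pi$ for the representative of $\pi$.

1. We have $|M|\le2\eta T+\ell$. By Lemma 1 and a Chernoff bound, this fails with probability at most $3/T$.
2. Every $\pi\in\Pi$ differs from $\tilde\pi$ at $s_t$ for only $O(d\ell)$ steps $t$. To see this, apply Lemma 13 with $j=\lceil2\ell/\sigma\rceil$. Then apply Lemma 12 to the $Tj\le1/\zeta$ draws and the sets $\{\pi\ne\pi'\}$. The failure probability is at most $2/T$.
3. In each of the first $B$ epochs, call $X$ a *candidate* if it is the part of $D$ on which some $K+1$ cover elements are not unanimous. Every candidate with $\sum_iY_i(X)\ge m/4$ has $\Psi(X)>\Psi(D)+\sigma/16$. There are $\exp(O(d\ell/\varepsilon))$ candidates, all determined at the start of the epoch. By Lemma 14, for large $C$ this fails with probability at most $1/T$.

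*Progress.* Assume all three events, and consider an epoch that ends in a rebuild. Let $X$ be the candidate defined by $\tilde\pi_0,\dots,\tilde\pi_K$. The policies $\pi_0,\dots,\pi_K$ agree on all queried states. So by event 2, only $O(d\ell/\varepsilon)$ of the states $s_{t_i}$ lie in $X$.

Because $1+y\ge2\sqrt y$, and the resulting sum telescopes,
$$\sum_{i<m}\ln\Big(1+\frac{g_{i+1}}{g_i}\Big)\ge(m-1)\ln2-\frac\ell2\ge\frac m2 .$$
To obtain $\sum_iY_i(X)$, we delete at most two terms per slip and one per visit to $X$. Each term is at most $\ell$. For large $C$, it follows that
$$\sum_iY_i(X)\ge\frac m2-\ell\big(4\eta T+2\ell+O(d\ell/\varepsilon)\big)\ge\frac m4 .$$
Event 3 gives $\Psi(X)>\Psi(D)+\sigma/16$. Since $\beta(X\triangle D')\le(K+1)\zeta\le2\zeta/\varepsilon$, inequality (4) gives
$$\Psi(D')>\Psi(D)+\sigma/32 .$$
As $0\le\Psi\le\ell$, there are fewer than $B$ rebuilds, and so fewer than $Bm$ queries. Accounting for the failure events gives $Q\le Bm+6$, which is the stated bound.

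Finally, Lemma 1 gives $\mathbb E|M|\le\eta T+2$, and the regret claim follows from Lemma 5. ∎

## Appendix E. Proof of Theorem 9

*The algorithm.* Let $\gamma=\alpha\sigma/2$. For $V\subseteq\Pi$, let $\rho_j(V)$ be the probability that $V$ realizes all $2^j$ labelings of $j$ independent draws from $\beta$, with $\rho_0(V)=\mathbf 1(V\ne\emptyset)$. The *rank* of $V$ is the largest $j$ with $\rho_j(V)\ge\gamma^j$. The empty set has rank $-1$. Rank is monotone in $V$ and at most $d$.

Start with $V=\Pi$. At state $s$, let $V^b=\{\pi\in V:\pi(s)=b\}$. The *rank rule* queries if both $V^0$ and $V^1$ have the same rank as $V$. Otherwise it plays an action $b$ that maximizes the rank of $V^b$, preferring $0$ in a tie.

The algorithm queries on all steps $t\le\alpha T$ and follows the rank rule afterward. After every step, queried or not, it replaces $V$ by $V^{a_t}$. The set $V$ stays nonempty.

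*Queries.* Suppose $V$ has rank $j$. Let $u(s)$ be the probability that $V^0$ and $V^1$ both realize all labelings of the same $j$ draws. Then
$$\mathbb E_{s\sim\beta}u(s)=\rho_{j+1}(V)<\gamma^{j+1}.$$
By Markov's inequality and smoothness, $u(s_t)\ge\gamma^j/2$ has conditional probability at most $2\gamma/\sigma=\alpha$.

Suppose instead that the rank rule queries with $u(s_t)<\gamma^j/2$. Inclusion–exclusion gives, for either answer $b$,
$$\rho_j(V^b)\le\rho_j(V)+u(s_t)-\rho_j(V^{1-b})\le\rho_j(V)-\gamma^j/2 .$$
This happens at most $2\gamma^{-j}$ times at rank $j$, and so at most $4\gamma^{-d}$ times in all. Adding the initial queries proves the bound on $Q$.

*Slips.* Consider the mentor's own infinite trajectory, and update $V$ with the mentor's actions. Call $t$ a *surprise* if the rank rule would play the wrong action at time $t$ without querying. This definition does not involve the horizon. Each surprise lowers the rank of $V$, which always contains $\pi^m$. So there are at most $d$ surprises.

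For each $T$, couple the agent with this trajectory until its first slip. The agent slips only if there is a surprise in $(\alpha T,T]$. There are finitely many surprises, so $\delta_T\to0$ by bounded convergence.

A surprise at time $t$ affects only the horizons with $t\le T<t/\alpha$, and
$$\sum_{t\le T<t/\alpha}\frac1T\le1+\ln\frac1\alpha .$$
Summing over surprises and taking expectations proves the bound on $\sum_T\delta_T/T$. In the absence of slips the two trajectories coincide, so the regret is at most $\delta_TT$. ∎

## References

A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.

M. Blanchard, E. Edelman, S. Goel, S. Narayanan, and J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579, 2026.

A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. *COLT*, 2022.

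B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 7, 1987.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51, 2005.

M. K. Cohen, M. Hutter, and N. Nanda. Fully general online imitation learning. *JMLR*, 23, 2022.

S. Goel, S. Hanneke, S. Moran, and A. Shetty. Adversarial resilience in sequential prediction via abstention. *NeurIPS*, 2023.

S. Goldwasser, A. T. Kalai, Y. T. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. *Journal of the ACM*, 71, 2024.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

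D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.

J. C. Knight and N. G. Leveson. An experimental evaluation of the assumption of independence in multiversion programming. *IEEE Transactions on Software Engineering*, 12, 1986.

V. Kosoy. Delegative reinforcement learning: Learning to avoid traps with a little help. arXiv:1907.08461, 2019.

Y. Lee, H. Yao, and C. Finn. Diversify and disambiguate: Out-of-distribution robustness via disagreement. *ICLR*, 2023.

L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

O.-A. Maillard, T. Mann, R. Ortner, and S. Mannor. Active roll-outs in MDPs with irreversible dynamics. HAL preprint, 2019.

O. Montasser. Agnostic online learning with reliable abstention. arXiv:2611.37947, 2026.

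E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

M. Pagliardini, M. Jaggi, F. Fleuret, and S. P. Karimireddy. Agree to disagree: Diversity through disagreement for better transferability. *ICLR*, 2023.

B. Plaut, H. Zhu, and S. Russell. Avoiding catastrophe in online learning by asking for help. *ICML*, 2025.

B. Plaut, J. Liévano-Karim, H. Zhu, and S. Russell. Safe learning under irreversible dynamics via asking for help. *JMLR*, 27, 2026.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.

H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. *COLT*, 1992.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

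C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. *NeurIPS*, 2014.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2006.
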